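\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,times}
\usepackage[T1]{fontenc}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\inapp}{\noindent\textbf{Proof.} Given in the Appendix.\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The optimal prediction gain for constrained, linear time varying systems is a Cheeger constant,\\ up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

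\section{Introduction}
Tanaskovic, Fagiano and Gligorovski \cite{TFG} designed an adaptive model predictive controller (MPC) for stable basis function models with bounded noise, whose parameter increments lie in a known polytope. Their work raises two questions. How accurately can the plant be predicted for a given polytope? And what can be guaranteed after an abrupt change that exceeds the assumed bound?

We show that one number $\chi$, a Cheeger constant of the polar of the polytope, governs both questions. The polytope is only required to be compact and to contain the origin in its interior. The best achievable gain from the total parameter variation to the accumulated prediction error beyond the noise bound lies between $\chi/500$ and $2\chi$, for every model order. The upper bound allows arbitrary jumps, while the lower bound already holds for every sufficiently slow drift of known rate. We derive a bound on the accumulated constraint violation of an adaptive MPC. For single input, single output plants with exact measurements and a dominant first impulse response coefficient, we also prove two-sided closed-loop bounds.

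\section{Problem Statement}\label{S:problem}
The plant, taken from \cite{TFG}, has $n_u$ inputs, $n_y$ outputs and a regressor $\varphi(t)\in\bR^m$:
\begin{equation}\label{E:plant}
\begin{aligned}
\varphi(t+1)&=F\varphi(t)+Gu(t),\\
y_j(t)&=H_j(t)^T\varphi(t)+d_j(t),\qquad \tilde y_j(t)=y_j(t)+v_j(t),
\end{aligned}
\end{equation}
for $j=1,\dots,n_y$. The matrices $F,G$ are known, $\tilde y_j$ is measured, and the parameters $H_j(t)$ are unknown. With $\Delta u(t)=u(t)-u(t-1)$, the constraints are
\begin{equation}\label{E:constraints}
C_uu(t)\le g_u,\qquad C_{\Delta u}\Delta u(t)\le g_{\Delta u},\qquad C_yy(t)\le g_y.
\end{equation}
An input sequence is \emph{admissible} if it satisfies the first two of them.

\begin{assumption}\label{A:input}(Regressor and inputs)
All eigenvalues of $F$ lie in the open unit disk, and $\varphi(0)=0$, $u(-1)=0$. The constraint set for $u$ is compact and contains the origin. The constraint set for $\Delta u$ contains the origin in its interior.
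\end{assumption}
The set $\cX$ of all regressors that admissible inputs can produce is then bounded. We exclude the trivial case $\cX=\{0\}$.

\begin{assumption}\label{A:noise}(Disturbance and noise)
$|d_j(t)|\le\epsilon_{d_j}$ and $|v_j(t)|\le\epsilon_{v_j}$, where the bounds are known and $\epsilon_j\doteq\epsilon_{d_j}+\epsilon_{v_j}>0$.
\end{assumption}

\begin{assumption}\label{A:values}(Parameter values)
$H_j(t)\in\Omega_j$ for all $t$, where $\Omega_j$ is a known compact polytope with nonempty interior.
\end{assumption}

\begin{assumption}\label{A:shape}(Measure of parameter changes)
For each $j$, a compact polytope $\cD_j\subset\bR^m$ with the origin in its interior is given.
\end{assumption}

In \cite{TFG}, the increments $\Delta H_j(t)=H_j(t)-H_j(t-1)$ must belong to $\cD_j$. Here the polytope only serves to measure them. The outputs are identified separately, so we drop the index $j$ when a single output is concerned. Define the support function, the polar and the gauge of $\cD$ by
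\[
h(z)=\max_{x\in\cD}z^Tx,\qquad \cD^\circ=\{z:h(z)\le1\},\qquad \|x\|_\cD=\max_{z\in\cD^\circ}z^Tx.
\]
The gauge need not be symmetric, and $\|x\|_\cD\le\delta$ means $x\in\delta\cD$. Put
\[
\Var(T)=\sum_{t=1}^T\|\Delta H(t)\|_\cD,\qquad D_\Omega=\max_{\theta,\theta'\in\Omega}\|\theta-\theta'\|_\cD.
\]
We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$.

A \emph{predictor} is any deterministic rule that forms $\hat y(t)$ from the inputs and measurements up to time $t-1$. These data determine $\varphi(t)$. The \emph{excess error} of the predictor is
\begin{equation}\label{E:loss}
\ell(t)=\big(|\tilde y(t)-\hat y(t)|-\epsilon\big)_+.
\end{equation}
It vanishes if the true parameters are used for prediction, so it measures the cost of not knowing them. We wish to determine two quantities.
\begin{itemize}
\item The \emph{optimal gain} $\gamma^*$ is the infimum of all $\gamma$ for which some predictor and some constant $C$ satisfy $\sum_{t=1}^T\ell(t)\le\gamma\Var(T)+C$ for all $T$, all admissible inputs, and all parameters and noises allowed above.
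\item The \emph{optimal error under drift} is
\[
\mathcal E(\delta)=\inf_{\text{predictors}}\ \sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(t).
\]
The supremum is over the same signals, restricted by $\Delta H(t)\in\delta\cD$ for all $t$. The predictor may depend on $\delta$.
\end{itemize}
Since $\Var(T)\le\delta T$ in the second case, $\mathcal E(\delta)\le\gamma^*\delta$.

\begin{remark}\label{R:earlier}
In \cite{TFG} it is suggested to restart the identification when an abrupt change empties the feasible parameter set, but no guarantee is given for this event. Adaptive MPC with least mean squares updates \cite{Koehler} bounds sums of squared errors by the noise energy and the parameter variation, so that drift contributes a term of order $\sqrt\delta$ to the resulting bound on the mean error. Bounds linear in the variation follow from convex body chasing \cite{Argue,Sellke}, which was brought to adaptive control in \cite{HoLe,Yu}. For symmetric $\cD$, the algorithm of \cite{Sellke} gives $\gamma^*\le m\lambda$, where $\lambda=\sup_{\varphi\in\cX}h(\varphi)$. Section \ref{S:example} shows that this is too large by a factor of order at least $\sqrt m$ in standard cases. The Euclidean refinement of \cite{Argue,Sellke} replaces $m$ by $O(\sqrt{m\log T})$, which grows with time. Fundamental limits for other criteria are studied in \cite{Zames}, for identification of slowly varying systems, and in \cite{Ho}, for the peak output of a scalar plant with a constant parameter.
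\end{remark}

\section{Adaptive control algorithm}\label{S:algorithm}
The scheme in Algorithm \ref{Alg:main} keeps the division of \cite{TFG} into identification and receding horizon control. Its identification step rates each explanation of the data by the parameter variation that it needs. No explanation is rejected for changing too fast, so abrupt changes require no separate detection.

\begin{algorithm}
\caption{Adaptive MPC without a bound on the rate of change.}\label{Alg:main}
For $t=0,1,2,\dots$:
\begin{itemize}
\item[1)] For each output, include the new measurement in \eqref{E:Psi} and select a nominal model $H_{c,j}(t)$ from the set \eqref{E:nominal}.
\item[2)] If the problem in Section \ref{S:control} is feasible, store its solution as the current plan. Otherwise keep the stored plan.
\item[3)] Apply the input that the stored plan assigns to time $t$. If the plan has ended, hold its last input.
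\end{itemize}
\end{algorithm}

\subsection{Set membership identification algorithm}\label{S:ID}
For an integrable function $\rho$ on $\bR^m$, define its variation along $\varphi$ by
\[
V(\rho,\varphi)=\sup_{s\ne0}\frac1{|s|}\int|\rho(z+s\varphi)-\rho(z)|\,dz.
\]
For continuously differentiable $\rho$ this equals $\int|\varphi^T\nabla\rho|$. The \emph{Cheeger constant of $\cD^\circ$ relative to $\cX$} is
\begin{equation}\label{E:chi}
\chi=\inf_\rho\chi_\rho,\qquad \chi_\rho=\sup_{\varphi\in\cX}V(\rho,\varphi),
\end{equation}
where $\rho$ ranges over the probability densities that vanish outside $\cD^\circ$. As $\cD^\circ$ is bounded and has interior points, $0<\chi<\infty$. Section \ref{S:example} relates $\chi$ to the classical Cheeger constant. The only design choice in the identification is one such density with $\chi_\rho<\infty$.

Each measurement defines a slab $\mathcal S_t=\{\theta:|\theta^T\varphi(t)-\tilde y(t)|\le\epsilon\}$. For $z\in\bR^m$, let
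\begin{equation}\label{E:Psi}
\begin{aligned}
\Psi_t(z)=\max_{\theta_0,\dots,\theta_t\in\Omega}\ &z^T\theta_t-\sum_{s=1}^t\|\theta_s-\theta_{s-1}\|_\cD\\
\text{subject to }\ &\theta_s\in\mathcal S_s,\quad s=1,\dots,t.
\end{aligned}
\end{equation}
This is a linear program (LP), and the true parameters are always feasible for it. The function $\Psi_t$ is convex and piecewise affine, with gradients in $\Omega$.

Let $\tau=1/\chi_\rho$ and $\sigma_\varphi(z)=\min\{\rho(z),\rho(z+\tau\varphi)\}$. For $\varphi\in\cX$ we have
\begin{equation}\label{E:overlap}
\int\sigma_\varphi=1-\frac12\int|\rho(z+\tau\varphi)-\rho(z)|\,dz\ge\frac12.
\end{equation}
The proposed predictor is an averaged difference quotient:
\begin{equation}\label{E:predictor}
\hat y(t)=\frac{\int\sigma_\varphi(z)\,[\Psi_{t-1}(z+\tau\varphi)-\Psi_{t-1}(z)]\,dz}{\tau\int\sigma_\varphi(z)\,dz},\qquad\varphi=\varphi(t).
\end{equation}

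In general \eqref{E:predictor} is nonlinear in $\varphi$, whereas MPC needs a linear model. To obtain one, let $\bar z$ be the average of $q$ independent vectors with density $\rho$, where
\begin{equation}\label{E:gamma}
q=\lceil\log_2(2m+2)\rceil,\qquad \Gamma=128\,q\,\chi_\rho.
\end{equation}
Call a pair $(\varphi,y)\in\cX\times\bR$ \emph{possible} if its slab meets $\Omega$. Let $\Psi_t^{\varphi,y}$ be the function $\Psi_{t+1}$ that would result if this pair were observed next. The nominal model $H_c(t)$ is any element of
\begin{equation}\label{E:nominal}
\mathcal N(t)=\left\{H\in\Omega:\ \begin{array}{l}|y-H^T\varphi|\le\epsilon+\Gamma\,\bE[\Psi_t(\bar z)-\Psi_t^{\varphi,y}(\bar z)]\\ \text{for all possible }(\varphi,y)\end{array}\right\}.
\end{equation}

\begin{remark}\label{R:ideas}
On $\cD^\circ$, $\Psi_t$ is the convex conjugate of the work function of convex body chasing. The use of its average over the dual ball as a potential is due to Sellke \cite{Sellke}. Perturbations that change little under a shift underlie the method of \cite{KV}, and densities with small directional variation or Fisher information have been used for vector balancing \cite{GFL,SV}. The additional ingredient in \eqref{E:predictor} is a weight that depends on the regressor. Because of it, the integral condition in \eqref{E:chi} suffices, and no logarithm of $m$ or $T$ is lost.
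\end{remark}

\subsection{Finite horizon optimal control problem}\label{S:control}
At time $t$, the decision variables are $u(k|t)$, $k=t,\dots,t+N-1$. Through \eqref{E:plant} they determine the regressors $\varphi(k|t)$, $k=t+1,\dots,t+N$. Let $c_{lj}$ and $o_l$ be the entries of $C_y$ and $g_y$. We minimize a convex quadratic cost, for instance the tracking cost of \cite{TFG}, subject to the input constraints in \eqref{E:constraints} and, for all $l$, to
\begin{align}
&\sum_j\Big(c_{lj}H_{c,j}(t)^T\varphi(k|t)+|c_{lj}|(\epsilon_j+\epsilon_{v_j})\Big)\le o_l,\quad k=t+1,\dots,t+N,\label{E:out}\\
&\sum_j\Big(\max_{H\in\Omega_j}c_{lj}H^T\varphi(t+N|t)+|c_{lj}|\epsilon_{d_j}\Big)\le o_l,\label{E:term1}\\
&\varphi(t+N|t)=F\varphi(t+N|t)+Gu(t+N-1|t).\label{E:term2}
\end{align}
The terminal conditions \eqref{E:term1}--\eqref{E:term2} come from \cite{TFG}. After dualizing the maxima, the problem is a quadratic program. Note that \eqref{E:out} contains no margin for parameter changes.

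\section{Properties of the proposed adaptive control algorithm}\label{S:properties}
Assumptions \ref{A:input}--\ref{A:shape} are in force throughout. Four lemmas prepare the main result. The first two concern the identification algorithm.

\begin{lemma}\label{L:Psi}
For all $t\ge1$:
\begin{itemize}
\item[(a)] $\Psi_t\le\Psi_{t-1}$ on $\cD^\circ$;
\item[(b)] $|\Psi_t(z+s\varphi(t))-\Psi_t(z)-s\tilde y(t)|\le|s|\epsilon$ for all $z\in\bR^m$ and $s\in\bR$;
\item[(c)] $\Psi_0-\Psi_t\le\Var(t)+D_\Omega$ on $\cD^\circ$.
\end{itemize}
\end{lemma}
\inapp

\begin{lemma}\label{L:nominal}
The set $\mathcal N(t)$ is nonempty for all $t\ge0$.
\end{lemma}
\inapp

The other two lemmas serve the lower bound.

\begin{lemma}\label{L:logconcave}
Let $p$ be a log-concave probability density on $\bR^m$. Then:
\begin{itemize}
\item[(a)] $\chi\le4\big(\int hp\big)\sup_{\varphi\in\cX}V(p,\varphi)$;
\item[(b)] $\int\min\{p(z),p(z+s\varphi)\}\,dz\le\exp(-|s|V(p,\varphi)/2)$ for all $\varphi$ and $s\neq0$.
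\end{itemize}
\end{lemma}
\inapp

For regressors $\varphi_1,\dots,\varphi_n$, consider the noise-free outputs of all closed parameter paths,
\[
\cY(\varphi_1,\dots,\varphi_n)=\left\{(\varphi_i^T\theta_i)_{i=1}^n:\ \begin{array}{l}\theta_0=\theta_{n+1}=0,\\ \theta_i-\theta_{i-1}\in\cD,\ i=1,\dots,n+1\end{array}\right\}.
\]
Let $\cY_I$ be the projection of this set onto the coordinates $I\subseteq\{1,\dots,n\}$.

\begin{lemma}\label{L:volume}
There exist $n$, regressors $\varphi_1,\dots,\varphi_n\in\cX$, a nonempty index set $I$, a set $\cC\subset\bR^I$ and $\zeta>0$ with the following properties.
\begin{itemize}
\item[(a)] $\cC\subseteq\cY_I(\varphi_1',\dots,\varphi_n')$ whenever $|\varphi_i'-\varphi_i|\le\zeta$ for all $i$.
\item[(b)] Let $\hat x_i$, $i\in I$, be any functions on $\cC$ such that $\hat x_i$ depends only on the coordinates preceding $i$. Then some $x\in\cC$ satisfies
\[
\sum_{i\in I}|x_i-\hat x_i(x)|>(n+1)\chi/500.
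\]
\end{itemize}
\end{lemma}
\inapp

The main result determines both quantities of Section \ref{S:problem} up to a universal factor.

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:input}--\ref{A:shape} hold.
\begin{itemize}
\item[(a)] For every admissible input, every parameter sequence in $\Omega$ and every $T$, the predictor \eqref{E:predictor} satisfies
\begin{equation}\label{E:upper}
\sum_{t=1}^T\ell(t)\le2\chi_\rho\big(\Var(T)+D_\Omega\big).
\end{equation}
\item[(b)] There are a periodic admissible input and a number $\delta_0>0$, both depending on the system data, with the following property. For every $\delta\in(0,\delta_0]$ and every predictor, some noise sequence and some parameter sequence with $\Delta H(t)\in\delta\cD$ give
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\ell(t)\ge\frac{\chi\delta}{500}.
\]
\end{itemize}
Consequently,
\[
\frac{\chi}{500}\le\frac{\mathcal E(\delta)}{\delta}\le\gamma^*\le2\chi\qquad\text{for all }\delta\in(0,\delta_0].
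\]
\end{theorem}
\inapp

Thus, per unit of variation, unannounced jumps of any size are at most a universal factor more harmful than arbitrarily slow drift of known rate. The next result carries the upper bound over to the closed loop.

\begin{theorem}\label{T:MPC}
Let Assumptions \ref{A:input}--\ref{A:shape} hold, and let the problem of Section \ref{S:control} be feasible at $t=0$. Then Algorithm \ref{Alg:main} produces an admissible input. For every $T$ and every output $j$, the predictions $H_{c,j}(t-1)^T\varphi(t)$, $t=1,\dots,T$, have total excess error at most
\[
B_j\doteq\Gamma_j\big(\Var_j(T)+D_{\Omega_j}\big),
\]
with $\Gamma_j$ given by \eqref{E:gamma}. Every output constraint $l$ satisfies
\[
\sum_{t=1}^T\Big(\sum_jc_{lj}y_j(t)-o_l\Big)_+\le N\sum_j|c_{lj}|B_j.
\]
\end{theorem}
\inapp

Finally, we exhibit a control problem in which $\chi$ limits every controller. The task is to keep the output within $\epsilon$ of a reference. This is the narrowest band that could be guaranteed for a known plant.

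\begin{theorem}\label{T:band}
In addition to Assumptions \ref{A:input}--\ref{A:shape}, let $n_u=n_y=1$ and $\epsilon_v=0$, and let $|u|\le\bar u$ be the only input constraint. Put $b_k(H)=H^TF^{k-1}G$ and suppose that
\begin{equation}\label{E:dominant}
\bar u\Big(b_1(H)-\sum_{k\ge2}|b_k(H)|\Big)\ge\bar y>0\qquad\text{for all }H\in\Omega.
\end{equation}
Consider references with $|y_{\rm des}(t)|\le\bar y$, known at least one step ahead, and the violation $\nu(t)=(|y(t)-y_{\rm des}(t)|-\epsilon)_+$.
\begin{itemize}
\item[(a)] Some causal controller with admissible inputs guarantees, for all $T$,
\[
\sum_{t=1}^T\nu(t)\le2\chi_\rho\big(\Var(T)+D_\Omega\big).
\]
\item[(b)] Let $H_0$ be an interior point of $\Omega$ and $\kappa=\bar y/(\bar u\sum_k|b_k(H_0)|)$. There are a reference and $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and every deterministic causal controller with admissible inputs, some disturbance and some parameter sequence with $\Delta H(t)\in\delta\cD$ give
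\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\nu(t)\ge\frac{\kappa\chi\delta}{500}.
\]
\end{itemize}
\end{theorem}
\inapp

\begin{remark}\label{R:limits}
The guarantees on the outputs are cumulative. When arbitrary jumps are allowed, zero violation would require every regressor to be safe for all parameter values in Assumption \ref{A:values}. We do not claim that the factors $N$ and $q$ in Theorem \ref{T:MPC} are necessary, and that theorem does not bound the tracking cost.
\end{remark}

\begin{remark}\label{R:computation}
The integral in \eqref{E:predictor} can be replaced by one sample from the normalized weight $\sigma_\varphi$, which requires two LPs per step. For any data sequence fixed in advance, \eqref{E:upper} then holds in expectation with $4$ in place of $2$. Restarting \eqref{E:Psi} every $M$ steps bounds the size of the LPs and adds one term $D_\Omega$ in \eqref{E:upper} per restart. In contrast, \eqref{E:nominal} is a semi-infinite system of linear inequalities, for which we claim no efficient algorithm.
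\end{remark}

\section{Case study}\label{S:example}
We evaluate $\chi$ for finite impulse response models whose inputs are each bounded by $\bar u$, with no rate constraint. Then $\cX=[-\bar u,\bar u]^m$. Let
\[
\Ch(\cD^\circ)=\inf_\rho\int|\nabla\rho|,
\]
where $\rho$ ranges over the continuously differentiable densities that vanish outside $\cD^\circ$. This is the functional form of the classical Cheeger constant, the least ratio of perimeter to volume among the subsets of $\cD^\circ$.

\begin{proposition}\label{P:FIR}
Let $\cX=[-\bar u,\bar u]^m$.
\begin{itemize}
\item[(a)] If $\cD$ is invariant under sign changes of the coordinates, then
\[
\bar u\Ch(\cD^\circ)/\sqrt2\le\chi\le\bar u\Ch(\cD^\circ).
\]
\item[(b)] If $\cD=\prod_k[-r_k,r_k]$ with $r_k>0$, then
\[
\frac{\bar u}{4\sqrt2}\Big(\sum_kr_k^{2/3}\Big)^{3/2}\le\chi\le\frac{8\bar u}{\pi}\Big(\sum_kr_k^{2/3}\Big)^{3/2}.
\]
\item[(c)] If $\cD=\{x:\sum_k|x_k|\le1\}$, then $\bar u\sqrt{m/2}\le\chi\le\pi\bar u\sqrt m$.
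\end{itemize}
\end{proposition}
\inapp

Boxes are the type of rate bound used for the three tank system in \cite{TFG}. One parameter increment in such a box changes the output by at most $\lambda=\bar u\sum_kr_k$. By (b), however, the optimal gain is governed by the sum of the $2/3$ powers of the $r_k$. If $r_k=k^{-\alpha}$, then $\lambda$ stays bounded as $m\to\infty$ exactly when $\alpha>1$, whereas $\gamma^*$ stays bounded exactly when $\alpha>3/2$. If $r_k=e^{-k/T_p}$ with $1\le T_p\le m$, then $\gamma^*$ is of order $\bar uT_p^{3/2}$, however many further coefficients the model contains. The proof shows that a truncated Gaussian density attains the upper bound in (b).

By H\"older's inequality, $(\sum_kr_k^{2/3})^{3/2}\le\sqrt m\sum_kr_k$. Hence, in both (b) and (c), Theorem \ref{T:main} improves the gain $m\lambda$ of Remark \ref{R:earlier} by a factor of order at least $\sqrt m$, and only a constant factor remains to be gained.

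\section*{Appendix}
We use the following published results.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(F2)] Every convex body $B\subset\bR^n$ with the origin in its interior satisfies
\[
\vol(B)\vol(B^\circ)\ge(\pi/2)^n/n!.
\]
Indeed, Kuperberg's form \cite{Kuperberg} of the Bourgain--Milman inequality gives the lower bound $\pi^n/n!$ for symmetric bodies. Apply it to the convex hull of $B\cup(-B)$, whose volume is at most $2^n\vol(B)$ \cite{RS} and whose polar lies in $B^\circ$.
\item[(F3)] For a vector $\xi$ of independent uniform signs, $|x|/\sqrt2\le\bE|\xi^Tx|\le|x|$ \cite{Szarek}.
\item[(F4)] Helly's theorem: a family of compact convex subsets of $\bR^m$ has a common point if any $m+1$ of its members have one.
\end{itemize}

\noindent\emph{Proof of Lemma \ref{L:Psi}.}
For $z\in\cD^\circ$ we have $z^T\theta_t-\|\theta_t-\theta_{t-1}\|_\cD\le z^T\theta_{t-1}$. Removing the last point of a feasible path therefore does not decrease the objective, which proves (a). Replacing $z$ by $z+s\varphi(t)$ changes the objective of every feasible path by $s\varphi(t)^T\theta_t$. This is within $|s|\epsilon$ of $s\tilde y(t)$, which proves (b). Finally, the true path gives $\Psi_t(z)\ge z^TH(t)-\Var(t)$, while $\Psi_0(z)=\max_{\theta\in\Omega}z^T\theta\le z^TH(t)+D_\Omega$ for $z\in\cD^\circ$. This proves (c).\hfill$\blacksquare$\medskip

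\noindent\emph{Proof of Lemma \ref{L:nominal}.}
Split each condition in \eqref{E:nominal} into two linear inequalities. By (F4), it suffices to satisfy any $m+1$ of them by one point of $\Omega$. Replacing $(\varphi,y)$ by $(-\varphi,-y)$ changes neither the slab nor $V(\rho,\varphi)$. We may thus write the chosen inequalities as
\begin{equation}\label{E:Helly}
y_l-\epsilon-H^T\varphi_l\le\Gamma\,\bE\psi_l(\bar z),\qquad l=1,\dots,m+1,
\end{equation}
where $\psi_l=\Psi_t-\Psi_t^{\varphi_l,y_l}$ and $V(\rho,\varphi_l)\le\chi_\rho$. By Lemma \ref{L:Psi}(a), $\psi_l\ge0$ on $\cD^\circ$.

Let $s=1/(16q\chi_\rho)$, and let $z\in\cD^\circ$ be a point at which $\Psi_t$ is differentiable. Convexity and Lemma \ref{L:Psi}(a),(b) give
\begin{align*}
\Psi_t(z-s\varphi_l)&\ge\Psi_t(z)-s\varphi_l^T\nabla\Psi_t(z),\\
\Psi_t^{\varphi_l,y_l}(z-s\varphi_l)&\le\Psi_t(z)-s(y_l-\epsilon).
\end{align*}
Subtracting, we obtain
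\begin{equation}\label{E:gradient}
s\big(y_l-\epsilon-\varphi_l^T\nabla\Psi_t(z)\big)\le\psi_l(z-s\varphi_l).
\end{equation}
As $\bar z$ has a density, \eqref{E:gradient} holds almost surely at $z=\bar z$.

Write $\bar z=(z_1+\dots+z_q)/q$, and let $A_{il}$ be the event $\rho(z_i-qs\varphi_l)\ge\rho(z_i)/2$. Its complement has probability at most
\[
2\int\big(\rho(z)-\rho(z-qs\varphi_l)\big)_+dz\le qs\chi_\rho=\frac1{16}.
\]
Let $A$ be the event that, for every $l$, at least $q/2$ of the events $A_{1l},\dots,A_{ql}$ occur. By independence and a union bound, $A$ fails with probability at most $(m+1)2^q16^{-q/2}\le1/2$.

On $A_{il}$, almost surely $z_i-qs\varphi_l\in\cD^\circ$. Hence $\bar z-s\varphi_l\in\cD^\circ$ and $\psi_l(\bar z-s\varphi_l)\ge0$ on this event. Bounding $\rho(z_i)$ by $2\rho(z_i-qs\varphi_l)$ and shifting the variable $z_i$ yields
\[
\bE[1_{A_{il}}\psi_l(\bar z-s\varphi_l)]\le2\,\bE\psi_l(\bar z).
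\]
Since $1_A\le(2/q)\sum_i1_{A_{il}}$, it follows that $\bE[\psi_l(\bar z-s\varphi_l)\mid A]\le8\,\bE\psi_l(\bar z)$. The point $H=\bE[\nabla\Psi_t(\bar z)\mid A]$ belongs to $\Omega$. By \eqref{E:gradient} it satisfies \eqref{E:Helly}, because $8/s=\Gamma$.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Lemma \ref{L:logconcave}.}
(a) The superlevel sets of an integrable log-concave function $f$ on $\bR$ are intervals. Therefore
\[
\int|f(x+s)-f(x)|\,dx=2\int_0^\infty\min\{|s|,\operatorname{length}\{f>r\}\}\,dr.
\]
The right-hand side does not increase when $f$ is restricted to an interval. Integrating over the lines parallel to $\varphi$ gives $V(p1_B,\varphi)\le V(p,\varphi)$ for every convex set $B$.

Take $\mu=2\int hp$ and $B=\{h\le\mu\}=\mu\cD^\circ$. By Markov's inequality, $\int_Bp\ge1/2$. The density
\[
\rho'(z)=\mu^m(p1_B)(\mu z)\Big/\int_Bp
\]
vanishes outside $\cD^\circ$ and satisfies $V(\rho',\varphi)\le2\mu V(p,\varphi)$. This proves (a).

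(b) Denote the integral by $c(s)$. The function $c$ is even, $c(0)=1$, and $c$ is log-concave by (F1). Hence $-\ln c(s)/s$ is nondecreasing for $s>0$. The function
\[
b(s)=2(1-c(s))=\int|p(z+s\varphi)-p(z)|\,dz
\]
is subadditive. For $s,s'>0$ and an integer $k\ge s'/s$, we get
\[
\frac{-\ln c(s)}{s}\ge\frac{-\ln c(s'/k)}{s'/k}\ge\frac{b(s'/k)}{2s'/k}\ge\frac{b(s')}{2s'}.
\]
Taking the supremum over $s'$ proves (b).\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Lemma \ref{L:volume}.}
We choose regressors along which a random walk is unlikely to keep $h$ small. By duality, $\cY$ then has a coordinate projection of large volume, and such a set is hard to predict. Volumes associated with subsets of coordinates play a related role in vector balancing \cite{DNTT}.

Put $\beta=\chi/100$ and $\eta=\pi/(8e)$. Let $a_1,a_2,\dots$ be independent, with density $(\beta/2)e^{-\beta|a|}$, and define
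\[
(P_\varphi f)(z)=\bE f(z+a_1\varphi).
\]
This operator does not increase the $L^2$ norm, and it preserves log-concavity by (F1).

\emph{Step 1: contraction.} We claim that for every positive log-concave $f\in L^2(\bR^m)$ there is $\varphi\in\cX$ with
\begin{equation}\label{E:contraction}
\|P_\varphi(e^{-h}f)\|_2\le\eta\|f\|_2.
\end{equation}
Assume $\|f\|_2=1$. Put $\alpha=\|e^{-h}f\|_2^2\in(0,1)$, and consider the log-concave density $p=e^{-2h}f^2/\alpha$. Jensen's inequality gives $\exp(2\int hp)\le\int e^{2h}p=1/\alpha$. By Lemma \ref{L:logconcave}(a),
\begin{equation}\label{E:rough}
\sup_{\varphi\in\cX}V(p,\varphi)\ge\frac{\chi}{2\ln(1/\alpha)}.
\end{equation}
A product of two numbers equals their minimum times their maximum. Thus the Cauchy--Schwarz inequality and Lemma \ref{L:logconcave}(b) give
\[
\int\sqrt{p(z)p(z+s\varphi)}\,dz\le\sqrt2\,e^{-|s|V(p,\varphi)/4}.
\]
The density of $a_1-a_2$ is at most $\beta/4$. Hence
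\[
\|P_\varphi(e^{-h}f)\|_2^2=\alpha\,\bE\int\sqrt{p(z)p(z+(a_1-a_2)\varphi)}\,dz\le\frac{2\sqrt2\,\alpha\beta}{V(p,\varphi)}.
\]
By \eqref{E:rough} and $\alpha\ln(1/\alpha)\le1/e$, the infimum of the right-hand side over $\cX$ is at most $4\sqrt2/(100e)<0.02082$. Since $\eta^2>0.02087$, claim \eqref{E:contraction} follows.

\emph{Step 2: choice of regressors.} Let $f_0=1$ and $f_i=P_{\varphi_i}(e^{-h}f_{i-1})$. Take $\varphi_1\in\cX$ arbitrarily. Then $f_1\in L^2$, because $h(z)$ is at least a positive multiple of $|z|$. Choose $\varphi_2,\varphi_3,\dots$ successively by \eqref{E:contraction}. For $a=(a_1,\dots,a_n)$, define
\[
\Sigma_a(z)=\sum_{i=1}^{n+1}h\Big(z+\sum_{l=i}^na_l\varphi_l\Big).
\]
Unrolling the recursion gives $\bE e^{-\Sigma_a(z)}=e^{-h(z)}f_n(z)$. By Cauchy--Schwarz,
\begin{equation}\label{E:walk}
\bE\int e^{-\Sigma_a(z)}dz\le\|e^{-h}\|_2^2\,\eta^{n-1}.
\end{equation}

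\emph{Step 3: volume.} Let $h_\cY$ be the support function of $\cY=\cY(\varphi_1,\dots,\varphi_n)$. In terms of the increments $\Delta_i=\theta_i-\theta_{i-1}$, we have
\[
\sum_{l=1}^na_l\varphi_l^T\theta_l=\sum_{i=1}^{n+1}\Delta_i^T\sum_{l=i}^na_l\varphi_l.
\]
LP duality, with multiplier $z$ for the constraint $\sum_i\Delta_i=0$, gives $h_\cY(a)=\min_z\Sigma_a(z)$. At a minimizer $z^*$, subadditivity of $h$ gives $\Sigma_a(z^*+z)\le h_\cY(a)+(n+1)h(z)$. Therefore
\[
\int e^{-\Sigma_a}\ge e^{-h_\cY(a)}(n+1)^{-m}\int e^{-h}.
\]
Together with \eqref{E:walk}, this shows that $\bE e^{-h_\cY(a)}\le C(n+1)^m\eta^n$, with $C$ independent of $n$.

The convex body $B=\cY+[-\beta,\beta]^n$ contains the origin in its interior. Its support function is $h_B(a)=h_\cY(a)+\beta\sum_i|a_i|$, so
\[
n!\vol(B^\circ)=\int_{\bR^n}e^{-h_B}=(2/\beta)^n\,\bE e^{-h_\cY(a)}.
\]
By (F2) and the value of $\eta$,
\begin{equation}\label{E:vollower}
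\vol(B)\ge\frac{(2\beta)^ne^n}{C(n+1)^m}.
\end{equation}
Adding a coordinate segment of length $2\beta$ to a compact convex set increases its volume by $2\beta$ times the volume of its projection along that coordinate. Applying this to each coordinate gives
\[
\vol(B)=\sum_{I\subseteq\{1,\dots,n\}}(2\beta)^{n-|I|}\vol_{|I|}(\cY_I),
\]
where $\vol_0=1$. Let $L=(n+1)\chi/500$. If $\vol_{|I|}(\cY_I)\le(2L)^{|I|}/|I|!$ held for all $I$, we would obtain
\[
\frac{\vol(B)}{(2\beta)^n}\le\sum_{k\ge0}\frac{(nL/\beta)^k}{(k!)^2}\le e^{2\sqrt{nL/\beta}}=e^{2\sqrt{n(n+1)/5}}.
\]
As $2/\sqrt5<1$, this contradicts \eqref{E:vollower} for large $n$. Fix such an $n$ and a nonempty $I$ for which $\vol_k(\cY_I)>(2L)^k/k!$, where $k=|I|$. Let $\cC$ be a compact convex subset of the interior of $\cY_I$ whose volume still exceeds $(2L)^k/k!$.

\emph{Step 4: the two properties.} The support function of $\cY_I$ depends continuously on the regressors, uniformly on the unit sphere. There it exceeds the support function of $\cC$ by a positive margin. This gives (a).

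For (b), we show that a compact set in $\bR^k$ on which $\sum_i|x_i-\hat x_i(x)|\le L$ has volume at most $(2L)^k/k!$. The first prediction $\hat x_1$ is a constant. By induction on $k$, the slice at $x_1$ has volume at most $(2(L-|x_1-\hat x_1|))^{k-1}/(k-1)!$, and it is empty if $|x_1-\hat x_1|>L$. Integration over $x_1$ proves the claim. Since $\cC$ has larger volume, (b) holds.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Theorem \ref{T:main}.}
(a) Let $\psi=\Psi_{t-1}-\Psi_t$ and $\varphi=\varphi(t)$. Insert $\Psi_{t-1}=\Psi_t+\psi$ into \eqref{E:predictor}. Lemma \ref{L:Psi}(b) gives
\[
\ell(t)\,\tau\int\sigma_\varphi\le\Big|\int\sigma_\varphi(z)\psi(z+\tau\varphi)\,dz-\int\sigma_\varphi(z)\psi(z)\,dz\Big|.
\]
Where $\sigma_\varphi(z)>0$, both $z$ and $z+\tau\varphi$ belong to $\cD^\circ$, on which $\psi\ge0$. By the definition of $\sigma_\varphi$, both integrals on the right lie in $[0,\int\rho\psi]$. With \eqref{E:overlap}, we obtain
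\[
\ell(t)\le2\chi_\rho\int\rho\,(\Psi_{t-1}-\Psi_t).
\]
Summing over $t$ and using Lemma \ref{L:Psi}(c) proves \eqref{E:upper}. For the sampled predictor of Remark \ref{R:computation}, average instead the inequality $\tau\ell(t)\le\psi(z+\tau\varphi)+\psi(z)$.

(b) Take the objects of Lemma \ref{L:volume}. Each $\varphi_i$ is reached from rest by a finite admissible input segment. By Assumption \ref{A:input}, this segment can be followed by a finite admissible ramp to zero. Divide time into periods $(t_0,t_0+(n+1)W]$, where $t_0$ is a multiple of $(n+1)W$. In each period, place the $i$th segment so that it would produce $\varphi_i$ from rest at time $t_i=t_0+iW$. Use zero input outside the segments and ramps. Since $F$ is stable, we can fix $W$ so large that this periodic input is admissible and
\begin{equation}\label{E:near}
|\varphi(t_i)-\varphi_i|\le\zeta/2\qquad\text{for all $i$ and all periods.}
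\end{equation}
Choose an interior point $H_0$ of $\Omega$. Then choose $\delta_0$ so small that the set $Z=(n+1)W\delta_0\cD$ satisfies
\begin{equation}\label{E:small}
H_0+Z\subseteq\Omega,\qquad|\theta^T\varphi|\le\epsilon\quad\text{for all }\theta\in Z,\ \varphi\in\cX.
\end{equation}

Fix $\delta\le\delta_0$ and a predictor. All other outputs are given constant parameters and zero noise. We proceed one period at a time, with $H(t_0)=H_0$ and the earlier data already fixed. For $x\in\cC$, feed the predictor the measurements
\begin{equation}\label{E:data}
\tilde y(t)=\begin{cases}H_0^T\varphi(t)+W\delta x_i\pm\epsilon&\text{if }t=t_i,\ i\in I,\\ H_0^T\varphi(t)&\text{otherwise.}\end{cases}
\end{equation}
The sign is that of $x_i-\hat x_i$, and is positive in case of equality, where
\[
\hat x_i=\frac{\hat y(t_i)-H_0^T\varphi(t_i)}{W\delta}.
\]
Then $\hat x_i$ depends only on the preceding coordinates of $x$, and $\ell(t_i)=W\delta|x_i-\hat x_i|$. By Lemma \ref{L:volume}(b), some $x$ makes the total excess error in the period larger than $(n+1)W\delta\chi/500$.

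It remains to realize these data by a plant. By \eqref{E:near} and Lemma \ref{L:volume}(a), some closed path $\theta_0,\dots,\theta_{n+1}$ satisfies $\varphi(t_i)^T\theta_i=x_i$ for $i\in I$. Set $H(t_i)=H_0+W\delta\theta_i$ for $i=0,\dots,n+1$, and interpolate linearly. Then $\Delta H(t)\in\delta\cD$ and $H(t)\in H_0+Z$, and the period ends at $H_0$. The total noise required by \eqref{E:data} is $\pm\epsilon$ at the times $t_i$, $i\in I$, and $(H_0-H(t))^T\varphi(t)$ at all other times. By \eqref{E:small} it is bounded by $\epsilon$, so it can be split into allowed values of $d$ and $v$. Repeating the construction in every period proves (b).

The final chain of inequalities follows from (b), from $\mathcal E(\delta)\le\gamma^*\delta$, and from (a) with the infimum over $\rho$.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Theorem \ref{T:MPC}.}
The nominal models exist by Lemma \ref{L:nominal}. A plan is stored from $t=0$ on, and following it or holding its last input respects the input constraints. Hence $\varphi(t)\in\cX$ for all $t$.

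For one output, put $\Phi(t)=\bE\Psi_t(\bar z)$. By Lemma \ref{L:Psi}, $\Phi$ is nonincreasing and $\Phi(0)-\Phi(T)\le\Var(T)+D_\Omega$. Let $s<t$. Deleting the points $\theta_{s+1},\dots,\theta_{t-1}$ from a feasible path does not increase its variation, so $\Psi_t\le\Psi_s^{\varphi(t),\tilde y(t)}$. Definition \eqref{E:nominal} then gives
\begin{equation}\label{E:delay}
\big(|\tilde y(t)-H_c(s)^T\varphi(t)|-\epsilon\big)_+\le\Gamma\big(\Phi(s)-\Phi(t)\big).
\end{equation}
Summing with $s=t-1$ proves the bound on the excess error.

Now let $s\le t-1$ be the time at which the plan that supplied $u(t-1)$ was computed. If $t>s+N$, then $\varphi(t)=\varphi(s+N|s)$ by \eqref{E:term2}, and \eqref{E:term1} excludes a violation. Otherwise $\varphi(t)=\varphi(t|s)$. In that case \eqref{E:out}, \eqref{E:delay} and $|y_j-\tilde y_j|\le\epsilon_{v_j}$ give
\[
\sum_jc_{lj}y_j(t)-o_l\le\sum_j|c_{lj}|\,\Gamma_j\big(\Phi_j((t-N)_+)-\Phi_j(t)\big).
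\]
The right-hand side is nonnegative. In its sum over $t$, each one-step decrease of $\Phi_j$ is counted at most $N$ times.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Theorem \ref{T:band}.}
(a) The prediction \eqref{E:predictor} is continuous in $\varphi\in\cX$. This follows from \eqref{E:overlap}, the continuity of translations in $L^1$ and the Lipschitz continuity of $\Psi_{t-1}$. The prediction also lies in the interval $\{H^T\varphi:H\in\Omega\}$, since every difference quotient in \eqref{E:predictor} does. Evaluate it at $F\varphi(t-1)+Gu$. By \eqref{E:dominant}, it is at least $\bar y$ for $u=\bar u$ and at most $-\bar y$ for $u=-\bar u$. So some admissible $u(t-1)$ gives $\hat y(t)=y_{\rm des}(t)$. With this input $\nu(t)=\ell(t)$, and \eqref{E:upper} applies.

(b) Note that $\kappa\le1$. Multiply the periodic input from the proof of Theorem \ref{T:main}(b) by $\kappa$, and call the resulting input and regressor $u^*$ and $\varphi^*$. Lemma \ref{L:volume} remains valid when $\varphi_i$, $\cC$, $\zeta$ and the bound in its part (b) are all multiplied by $\kappa$. Take $y_{\rm des}=H_0^T\varphi^*$, which satisfies $|y_{\rm des}|\le\bar y$.

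Let $w(t)=H_0^T\varphi(t)-y_{\rm des}(t)$. This signal is the convolution of $u-u^*$ with $(b_k(H_0))_{k\ge1}$, and $|w|\le2\bar u\sum_k|b_k(H_0)|$. By \eqref{E:dominant} and a Neumann series, $u(t-1)-u^*(t-1)$ is obtained from $w(t),w(t-1),\dots$ by a summable convolution kernel. The same is therefore true of $\varphi(t)-\varphi^*(t)$. Hence there are $\omega>0$ and $W_0$, independent of $W$, such that
\begin{equation}\label{E:inverse}
|w(s)|\le\omega\ \text{ for }t-W_0<s\le t\quad\Longrightarrow\quad|\varphi(t)-\varphi^*(t)|\le\kappa\zeta/2.
\end{equation}
Take $W\ge W_0$. Choose $\delta_0$ so that \eqref{E:small} holds with $\min\{\epsilon,\omega/2\}$ in place of $\epsilon$, and so that $(n+1)W\delta_0\kappa\chi/500\le\omega/2$.

In each period, feed the controller the data \eqref{E:data}, with $x\in\kappa\cC$ and with $y_{\rm des}$ in the role of $\hat y$. There are two cases.

Suppose first that $|w|\le\omega$ throughout the period for every $x$. By \eqref{E:near} and \eqref{E:inverse}, all regressors $\varphi(t_i)$ are within $\kappa\zeta$ of $\kappa\varphi_i$. Also, $\hat x_i=-w(t_i)/(W\delta)$ depends only on earlier coordinates of $x$. The argument for Theorem \ref{T:main}(b) then gives a plant whose violation in the period exceeds $(n+1)W\delta\kappa\chi/500$.

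Otherwise, take an $x$ for which this fails, and let $t$ be the first time in the period with $|w(t)|>\omega$. The regressors $\varphi(t_i)$ with $t_i<t$ are still within $\kappa\zeta$ of $\kappa\varphi_i$. Apply Lemma \ref{L:volume}(a) to these regressors, completed by $\kappa\varphi_i$ for the remaining indices. This gives a parameter path that realizes the data before $t$ and returns to $H_0$ at the end of the period. Set $d(t)=\epsilon\operatorname{sign}w(t)$, and $d=0$ for the rest of the period. Then
\[
\nu(t)\ge|w(t)|-|(H(t)-H_0)^T\varphi(t)|\ge\omega/2.
\]

In both cases the period contributes at least $(n+1)W\delta\kappa\chi/500$.\hfill$\blacksquare$\medskip

\noindent\emph{Proof of Proposition \ref{P:FIR}.}
Mollification does not increase $V(\rho,\varphi)$, and a dilation by a factor close to one brings the support back into $\cD^\circ$. So the infimum in \eqref{E:chi} may be restricted to continuously differentiable densities.

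(a) Averaging $V(\rho,\varphi)$ over the vertices of $\cX$ and using (F3) gives the lower bound. For the upper bound, average $\rho$ over all sign changes, which does not increase $\int|\nabla\rho|$. Then $V(\rho,\varphi)$ has the same value at all vertices, and by (F3) this value is at most $\bar u\int|\nabla\rho|$. Convexity in $\varphi$ extends the bound to $\cX$.

(b) Let $\Lambda=\sum_kr_k^{2/3}$, and note that $h(z)=\sum_kr_k|z_k|$. Let $p$ be the centered Gaussian density with independent coordinates of standard deviations $r_k^{-1/3}$. Then $\int hp=\sqrt{2/\pi}\,\Lambda$, and $V(p,\varphi)\le\bar u\sqrt{2\Lambda/\pi}$ on $\cX$. Lemma \ref{L:logconcave}(a) gives the upper bound.

For the lower bound, let $\operatorname{sat}$ denote clipping to $[-1,1]$, and define a Lipschitz vector field by
\[
\xi_k(z)=r_k^{1/3}\operatorname{sat}\big(\Lambda r_k^{1/3}z_k/2\big).
\]
Then $|\xi|\le\sqrt\Lambda$. Almost everywhere on $\cD^\circ$,
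\[
\operatorname{div}\xi\ge\sum_k\frac{\Lambda r_k^{2/3}}2\Big(1-\frac{\Lambda r_k^{1/3}|z_k|}2\Big)=\frac{\Lambda^2}2-\frac{\Lambda^2}4h(z)\ge\frac{\Lambda^2}4.
\]
Integration by parts gives $\Lambda^2/4\le-\int\xi^T\nabla\rho\le\sqrt\Lambda\int|\nabla\rho|$. Thus $\Ch(\cD^\circ)\ge\Lambda^{3/2}/4$, and (a) applies.

(c) Here $\cD^\circ=[-1,1]^m$. The field $\xi(z)=z$ gives $\Ch(\cD^\circ)\ge\sqrt m$ in the same way. For the density $\rho(z)=\prod_k\cos^2(\pi z_k/2)$ on the cube, Cauchy--Schwarz gives $\int|\nabla\rho|\le2\|\nabla\sqrt\rho\|_2=\pi\sqrt m$. Both bounds now follow from (a).\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TFG} M. Tanaskovic, L. Fagiano and V. Gligorovski. Adaptive model predictive control for constrained, linear time varying systems. arXiv:1712.07548, 2017.
\bibitem{Koehler} J. K\"ohler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.
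\bibitem{Argue} C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. In \emph{Proc. SODA}, 2020.
\bibitem{Sellke} M. Sellke. Chasing convex bodies optimally. In \emph{Proc. SODA}, 2020.
\bibitem{HoLe} D. Ho, H. M. Le, J. C. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. In \emph{Proc. AISTATS}, 2021.
\bibitem{Yu} J. Yu, V. Gupta and A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.
\bibitem{Zames} G. Zames, L. Lin and L. Y. Wang. Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems. \emph{IEEE Trans. Automat. Control}, 39, 1994.
\bibitem{Ho} D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
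\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. Preprint, 2026. Cited from memory, for attribution only.
\bibitem{SV} G. Smirnov and R. Vershynin. Discrepancy and Fisher information. Preprint, 2026. Cited from memory, for attribution only.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{Kuperberg} G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. \emph{Geom. Funct. Anal.}, 18, 2008.
\bibitem{RS} C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.}, 33, 1958.
\bibitem{Szarek} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
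\bibitem{DNTT} D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. In \emph{Proc. FOCS}, 2018.
\end{thebibliography}

\end{document}
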